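# Sharp evaluation complexity of strong criticality in unconstrained Low Order-Value Optimization with a selection oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a smooth map $F:\mathbb R^n\to\mathbb R^r$ and vectors $a_1,\dots,a_m$, the unconstrained Low Order-Value Optimization (LOVO) problem is the minimization of $\min_i a_i^TF(x)$. The list of vectors is usually too long to be scanned. It is accessed by *selections*, each of which minimizes a linear form over the list. For the sum of the $p$ smallest components of $F$, a selection is a sort.

Assume that the objective is bounded below and that the functions $a_i^TF$ have Lipschitz derivatives of orders $1$ and $q$, with known constants. We give a deterministic algorithm that finds a point at which all nearly active functions have gradient norm at most $\epsilon$. It uses $O(n^{1/(q+1)}\epsilon^{-(q+3)/(q+1)})$ evaluations of $F$ and its derivatives, and polynomially many selections. With second derivatives the order is $\epsilon^{-5/3}$, instead of the known $\epsilon^{-2}$. A variant has only strongly critical limit points.

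For $q\ge2$ the exponent is optimal among randomized algorithms that access the list only through polynomially many selections. More precisely, we determine the number of evaluations needed with $N$ selections, up to constants that depend only on $q$, when $N$ lies between an explicit polynomial in the problem parameters and an explicit exponential in $n$.

**Key words:** Order-Value Optimization, strongly critical points, high-order models, evaluation complexity, lower bounds.

## 1 Introduction

Given $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^r$ and a list $a_1,\dots,a_m\in\mathbb R^r$, let $f_i(x)=a_i^TF(x)$. We study the unconstrained LOVO problem in the form

$$\text{Minimize } f_{min}(x)=\min\{f_1(x),\dots,f_m(x)\},\qquad x\in\mathbb R^n.\tag{1}$$

If the $a_i$ are the $0$–$1$ vectors with $p$ ones, then $f_{min}(x)$ is the sum $S_p(x)$ of the $p$ smallest numbers $F_j(x)$, and $m=\binom rp$. Robust fitting, hidden patterns and protein alignment, as modelled in [3], all have the form (1).

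In these applications $m$ is exponentially large, and two operations are available. An *evaluation* at $x$ returns $F(x)$ and its derivatives up to a fixed order $q\ge1$. A *selection* at $v\in\mathbb R^r$ returns the first $a_i$ in the list that minimizes $a_i^Tv$. Selections are done by sorting for $S_p$ and by dynamic programming for protein alignment. We count the two operations separately, as is done for convex problems in [14].

Andreani, Martínez, Martínez and Yano [3] call a point weakly critical if some active $f_i$ has zero gradient there, and strongly critical if every active $f_i$ does. Their Theorem 4.2 states that the limit points of their Algorithm **U2** are strongly critical. When a limit point exists, it also gives an iterate at which all active gradients have norm at most $\epsilon$. It does not bound the cost of reaching that iterate. Moreover, an iteration of **U2** may need a line search for each nearly active function, and there may be exponentially many of these.

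Strong criticality is directional stationarity of $f_{min}$. Later methods reach directional stationarity through nearly active sets [16, 17], positive spanning sets [4, 5], random perturbations [11, 12] or general difference-of-convex schemes [15]. A trust-region method for LOVO appears in [2]. The complexity bounds for LOVO in [1, 19] concern weak criticality and do not go below the order $\epsilon^{-2}$.

For one smooth function, derivatives of order $q$ reduce the number of evaluations to $O(\epsilon^{-(q+1)/q})$ [6], and this is optimal [8]. The composite theory of [9] requires a subadditive outer function, which the minimum is not. The analysis of Taylor-like models in [10] gives a nearly stationary point close to an iterate, but does not compute that point. We know of no published bound below $\epsilon^{-2}$ for strong criticality in (1).

Let $H$ be a Lipschitz constant of the gradients $\nabla f_i$, let $L$ be the constant in their Taylor remainders of order $q$, and let $D$ bound the initial gap (see Assumption A1). Define

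$$E_\epsilon(\kappa)=\frac D\epsilon\,\min\left\{\frac H\epsilon,\ \Big(\frac{\kappa HL}{\epsilon^2}\Big)^{\frac1{q+1}}\right\}.\tag{2}$$

We prove the following results for problems that satisfy Assumption A1, with $H$ and $L$ known.

- An approximate strongly critical point can be computed with $O(1+E_\epsilon(n))$ evaluations and $O(n^2(1+DH/\epsilon^2))$ selections. Active functions are never enumerated.
- Let $q\ge2$, and allow $N$ selections, where $[8192\,n^2(1+DH/\epsilon^2)]^2\le N\le e^{n/2^{17}}$. Then the worst-case number of evaluations is of exact order $E_\epsilon(n/\ln N)$, up to an additive constant. The lower bound holds for randomized algorithms, and already for weak criticality.

Thus the optimal exponent with polynomially many selections is $(q+3)/(q+1)$. For $q\ge2$ it lies strictly between the smooth exponent and $2$. The lower bound concerns algorithms that see the list only through selections. We do not claim it for the particular list that defines $S_p$.

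Several tools come from earlier work. Testing directional stationarity along a positive spanning set is an idea of [4, 5]. Direction sets built from blocks of coordinates, and the ratio $n/\log N$, come from the approximation of balls by polytopes [7, 13]. The lower bound uses the random covering argument of Rogers [18], a hidden descent path in the spirit of [20], and the technique of revealing random directions one at a time [8, 21].

Section 2 introduces approximate optimality conditions. Section 3 presents the algorithm and its complexity. Section 4 obtains strongly critical limit points. Section 5 proves the lower bounds, and Section 6 contains final remarks.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $B(x,t)$ is a closed ball, and $e_1,\dots,e_n$ is the canonical basis.
- $I_\delta(x)=\{i\mid f_i(x)\le f_{min}(x)+\delta\}$ and $I_{min}(x)=I_0(x)$.
- $T_F(x,y)$ is the Taylor polynomial of degree $q$ of $F$ at $x$, evaluated at $y$. Throughout, $F$ is of class $C^q$.
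- A $\theta$-net of the unit sphere is a subset of the sphere within distance $\theta$ of every unit vector. By comparison of volumes, the sphere of $\mathbb R^n$ has a $\theta$-net with at most $(1+2/\theta)^n$ points.

## 2 Approximate optimality conditions

We say that $x$ is *$\epsilon$-weakly critical* if $\|\nabla f_i(x)\|\le\epsilon$ for some $i\in I_{min}(x)$. We say that $x$ is *$(\epsilon,\delta)$-strongly critical* if $\|\nabla f_i(x)\|\le\epsilon$ for all $i\in I_\delta(x)$. The case $\delta=0$ is the condition in Theorem 4.2 of [3], and the requirement becomes stronger as $\delta$ grows.

**Assumption A1.** There are constants $H,L,D>0$ such that $f_{min}(x_0)-\inf f_{min}\le D$, where $x_0$ is the initial point, and for all $i$, $x$, $y$,

$$\|\nabla f_i(y)-\nabla f_i(x)\|\le H\|y-x\|,\qquad |f_i(y)-a_i^TT_F(x,y)|\le L\|y-x\|^{q+1}.$$

The second inequality holds when the $q$-th derivatives of the $f_i$ are Lipschitz with constant $(q+1)!\,L$.

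Our model of the objective is $T(x,y)=\min_i a_i^TT_F(x,y)$. After an evaluation at $x$, each value $T(x,y)$ costs one selection. We have $T(x,x)=f_{min}(x)$ and, under Assumption A1,

$$|f_{min}(y)-T(x,y)|\le L\|y-x\|^{q+1}.\tag{3}$$

In Lemma 2.1 we recall the direction sets that will be used. In Lemma 2.2 we show that a test along these directions controls all the nearly active gradients at once.

**Lemma 2.1.** *Let $b\in\{1,\dots,n\}$, $\kappa=\lceil n/b\rceil$ and $\sigma=1/(2\sqrt\kappa)$. There is a set $\mathcal D$ of at most $\kappa3^b$ unit vectors such that, for every $g\in\mathbb R^n$, some $d\in\mathcal D$ satisfies $g^Td\le-\sigma\|g\|$.*

*Proof.* Split the coordinates into $\kappa$ blocks of size at most $b$. Let $\mathcal D$ be the union of $1$-nets of the unit spheres of the corresponding subspaces, each with at most $3^b$ points. If $g\neq0$, its projection $g'$ on some block has $\|g'\|\ge\|g\|/\sqrt\kappa$. A unit vector $d$ of that block within distance $1$ of $-g'/\|g'\|$ satisfies $g^Td\le-\|g'\|/2$. □

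For $b=1$ one has $\mathcal D=\{\pm e_1,\dots,\pm e_n\}$.

**Lemma 2.2.** *Suppose that Assumption A1 holds. Let $Q(y)=\lambda\|y-x\|^2$, where $\lambda\ge0$, and let $t>0$ and $\delta\ge0$. If*

$$(f_{min}+Q)(z+td)\ge(f_{min}+Q)(z)-3\delta\quad\text{for all }d\in\mathcal D,$$

*then every $i\in I_\delta(z)$ satisfies*

$$\|\nabla f_i(z)+\nabla Q(z)\|\le\frac{4\delta}{\sigma t}+\Big(\frac H2+\lambda\Big)\frac t\sigma .$$

*Proof.* Let $g=\nabla f_i(z)+\nabla Q(z)$ and take $d$ from Lemma 2.1. Since $f_i\ge f_{min}$ and $f_i(z)\le f_{min}(z)+\delta$,

$$-4\delta\le(f_i+Q)(z+td)-(f_i+Q)(z)\le-\sigma t\|g\|+(H/2+\lambda)t^2.$$

Dividing by $\sigma t$ gives the result. □

## 3 Unconstrained LOVO algorithm for approximate strongly critical points

Lemma 2.2 tolerates errors of order $\epsilon^2$ in the values of $f_{min}$. By (3), the model has this accuracy on a ball whose radius is of order $\epsilon^{2/(q+1)}$. Algorithm **U3** searches inside this ball using selections only. A small quadratic term ensures that the search cannot travel far without a large decrease.

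**Algorithm U3.** Let $x_0\in\mathbb R^n$, $\epsilon,H,L>0$ and $b\in\{1,\dots,n\}$ be given, and take $\kappa$, $\sigma$, $\mathcal D$ from Lemma 2.1. Set $\rho=\epsilon/(32H)$, and let $\Delta$ be the unique positive solution of

$$L\Delta^{q+1}=\frac{\epsilon\min\{\Delta,\rho\}}{64\kappa}.$$

Set

$$\tau=\min\{\Delta,\rho\},\qquad R=\max\{\Delta,\rho\},\qquad t=\sigma\tau,\qquad \delta=\frac{\epsilon\tau}{64\kappa},\qquad x\leftarrow x_0.$$

**Step 1.** Perform an evaluation at $x$ and compute $f_{min}(x)$. Define $Q(y)=\frac\epsilon{4\Delta}\|y-x\|^2$ and $M(y)=T(x,y)+Q(y)$. Set $y\leftarrow x$.

**Step 2.** If $T(x,y)\le f_{min}(x)-\epsilon\Delta/16$, set $x\leftarrow x+(R/\Delta)(y-x)$ and go to Step 1.

**Step 3.** If some $d\in\mathcal D$ satisfies $M(y+td)\le M(y)-\delta$, set $y\leftarrow y+td$ and go to Step 2. Otherwise, terminate and return $z=y$.

A *cycle* begins at each execution of Step 1. It is *complete* if it ends at Step 2. Let

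$$\bar\Delta=\Big(\frac{\epsilon^2}{2048\,\kappa HL}\Big)^{\frac1{q+1}}.$$

If $\bar\Delta\ge\rho$, then $\Delta=\bar\Delta$. Otherwise $\Delta\le\bar\Delta<\rho$. In both cases,

$$R=\max\{\bar\Delta,\rho\}.\tag{4}$$

In Lemma 3.1 we bound the length of a cycle and the decrease that it produces.

**Lemma 3.1.** *A cycle executes Step 3 at most $5\kappa R/\rho$ times. Each execution starts with $\|y-x\|<\Delta/2$, and all trial points lie in $B(x,\Delta)$. Under Assumption A1, a complete cycle that leads from $x$ to $x_+$ satisfies*

$$f_{min}(x_+)\le f_{min}(x)-\epsilon R/32.\tag{5}$$

*Proof.* After $j$ moves of $y$ we have

$$T(x,y)+Q(y)\le f_{min}(x)-j\delta.\tag{6}$$

If Step 3 is executed next, the test of Step 2 has failed, so $Q(y)+j\delta<\epsilon\Delta/16$. Hence $\|y-x\|<\Delta/2$ and $j<4\kappa\Delta/\tau=4\kappa R/\rho$. Since $t\le\Delta/2$, the first two assertions follow.

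By (3), the model error on $B(x,\Delta)$ is at most $L\Delta^{q+1}=\delta\le\epsilon\Delta/64$. So, at the end of a complete cycle,

$$f_{min}(y)\le f_{min}(x)-3\epsilon\Delta/64.$$

If $R=\Delta$, this proves (5). Otherwise $R=\rho$. Take $i\in I_{min}(y)$ and consider the concave function

$$\psi(s)=f_i(x+s(y-x))-\tfrac H2s^2\|y-x\|^2 .$$

We have $\psi(0)\ge f_{min}(x)$ and $\psi(1)\le f_{min}(y)$. For $s=\rho/\Delta>1$, concavity gives

$$\psi(s)\le s\psi(1)-(s-1)\psi(0)\le f_{min}(x)-3\epsilon\rho/64.$$

Finally, $f_{min}(x_+)\le\psi(s)+H\rho^2/2$ and $H\rho^2/2=\epsilon\rho/64$. □

**Theorem 3.1.** *Under Assumption A1, Algorithm* **U3** *terminates at an $(\epsilon,\delta)$-strongly critical point $z$ with $f_{min}(z)\le f_{min}(x_0)$. It performs at most*

$$1+1450\,E_\epsilon(\kappa)\ \text{ evaluations}\qquad\text{and}\qquad 8192\,\kappa^23^b\Big(1+\frac{DH}{\epsilon^2}\Big)\ \text{ selections}.$$

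*Both bounds remain true with $D$ replaced by $f_{min}(x_0)-f_{min}(z)$. If $\bar\Delta\ge\rho$, which holds for $q\ge2$ and small $\epsilon$, then $\delta=\epsilon^2/(2048\,\kappa H)$.*

*Proof.* By Lemma 3.1, every cycle is finite and only finitely many cycles are complete. So the algorithm terminates.

Let $x$ be the starting point of the last cycle, and let $j$ be the number of moves in it. By (3) and (6),

$$f_{min}(z)\le f_{min}(x)-(j-1)\delta.\tag{7}$$

If $j=0$, then $z=x$. Thus $f_{min}(z)\le f_{min}(x)\le f_{min}(x_0)$ in all cases.

At termination, $M(z+td)>M(z)-\delta$ for all $d\in\mathcal D$. The model error at these points is at most $\delta$, so Lemma 2.2 applies with $\lambda=\epsilon/(4\Delta)$. We have $\sigma t=\tau/(4\kappa)$, $t/\sigma=\tau$ and $\|\nabla Q(z)\|\le\epsilon/4$. Therefore, for all $i\in I_\delta(z)$,

$$\|\nabla f_i(z)\|\le\frac\epsilon4+\frac\epsilon4+\frac{H\tau}2+\frac{\epsilon\tau}{4\Delta}\le\frac{3\epsilon}4+\frac\epsilon{64}<\epsilon .$$

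Let $D'=f_{min}(x_0)-f_{min}(z)$. By (5), at most $32D'/(\epsilon R)$ cycles are complete. Each cycle uses one evaluation. The first bound follows from (4), because $32\cdot32$ and $32\sqrt{2048}$ are both smaller than $1450$.

Write $W=D'H/\epsilon^2$. Together, the complete cycles execute Step 3 at most

$$\frac{32D'}{\epsilon R}\cdot\frac{5\kappa R}\rho=5120\,\kappa W$$

times. If $\Delta<\rho$, the last cycle executes it at most $5\kappa$ times. If $\Delta\ge\rho$, then (7) bounds this number by $D'/\delta+2=2048\kappa W+2$. Each execution uses at most $\kappa3^b$ selections. Step 1 uses at most $1+1024W$ selections in total, and Step 2 uses values that are already known. Adding these numbers gives the second bound. □

**Corollary 3.1.** *Fix $q\ge2$. Suppose that $S_p$ is bounded below and that the $F_j$ have Lipschitz derivatives of orders $1$ and $q$, with known constants. Then, as $\epsilon\to0$, an $(\epsilon,\epsilon^2/(2048\,nH))$-strongly critical point of $S_p$ can be found with*

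$$O\Big(D\,(nHL)^{\frac1{q+1}}\,\epsilon^{-\frac{q+3}{q+1}}\Big)$$

*evaluations. The number of arithmetic operations is polynomial in $n$, $r$ and $DH/\epsilon^2$.*

*Proof.* Assumption A1 holds with $H$ and $L$ equal to $p$ times the largest corresponding constants of the $F_j$. Apply Theorem 3.1 with $b=1$. A selection consists of evaluating $r$ polynomials of degree $q$ and sorting the results. □

## 4 Unconstrained LOVO algorithm with strongly critical limit points

A limit of approximate strongly critical points need not be strongly critical when $\delta$ tends to zero. We therefore add a coordinate search at several scales, in the spirit of [4, 5]. With a safeguard, this recovers the limit-point conclusion of Theorem 4.2 of [3] even when the parameters $H$ and $L$ are wrong.

**Algorithm U4.** Let $x_0\in\mathbb R^n$, $H,L>0$ and $b\in\{1,\dots,n\}$ be given. For $k=1,2,\dots$, set $\epsilon_k=2^{-k}$ and compute $x_k$ as follows.

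**Step 1.** Let $y_k$ minimize $f_{min}$ among $x_{k-1}$ and the points $x_{k-1}\pm2^{-j}e_l$, where $1\le j\le k$ and $1\le l\le n$.

**Step 2.** Run Algorithm **U3** from $y_k$ with $\epsilon=\epsilon_k$. Interrupt the run if a complete cycle violates (5).

**Step 3.** If the run returns a point $z$ with $f_{min}(z)\le f_{min}(y_k)$, set $x_k=z$. Otherwise, set $x_k=y_k$.

**Theorem 4.1.** *Suppose that $F$ is of class $C^q$, with $q\ge1$, and that $f_{min}$ is bounded below. Then Algorithm* **U4** *is well defined and every limit point of $\{x_k\}$ is strongly critical.*

*If Assumption A1 holds with the given $H$ and $L$, then each $x_k$, $k\ge1$, is $(\epsilon_k,\delta_k)$-strongly critical, where $\delta_k$ is the value of $\delta$ in the $k$-th run. In that case, computing $x_1,\dots,x_k$ takes at most*

$$1450\,E_{\epsilon_k}(\kappa)+O(nk^2)\ \text{ evaluations}\qquad\text{and}\qquad 8192\,\kappa^23^b\Big(k+\frac{DH}{\epsilon_k^2}\Big)+O(nk^2)\ \text{ selections}.$$

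*Proof.* Cycles are finite by the first part of Lemma 3.1, which does not use Assumption A1. A run cannot contain infinitely many consecutive cycles satisfying (5). So the algorithm is well defined.

Let $x_*$ be a limit point. The values $f_{min}(x_k)$ are nonincreasing, so they converge to $f_{min}(x_*)$. Fix $s=\pm2^{-j}e_l$. For $k\ge j$ we have $f_{min}(x_{k+1})\le f_{min}(x_k+s)$. Taking limits along a subsequence, we obtain, for every $i\in I_{min}(x_*)$,

$$f_i(x_*)=f_{min}(x_*)\le f_{min}(x_*+s)\le f_i(x_*+s).$$

Letting $j\to\infty$, for both signs and all $l$, gives $\nabla f_i(x_*)=0$.

Under Assumption A1, Lemma 3.1 and Theorem 3.1 show that no run is interrupted and that every returned point is accepted. The decreases obtained in the runs add up to at most $D$. The quantity (2) is linear in $D$ and decreasing in $\epsilon$, so the bounds of Theorem 3.1 can be added over the runs. Steps 1 and 3 of iteration $j$ need $O(nj)$ further evaluations and selections. □

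## 5 Lower bounds

In this section an *algorithm* is any measurable, possibly randomized, procedure that knows $n,r,q,H,L,D,\epsilon$ and $x_0=0$. It learns about $F$ and the list only through evaluations and selections. It may evaluate at any point, select at any vector, and return any point. Its evaluations may return derivatives of all orders.

We build a random problem whose approximate critical points all lie at the end of a chain of $K$ passages. The entrance of each passage is opened by a small bump in $F$. Until $F$ has been evaluated near that entrance, selections almost never detect the passage. Wide basins, placed along the chain at many scales, prevent distant selections from revealing its later parts.

### 5.1 A family of LOVO problems

Fix the constants

$$\vartheta=1/64,\qquad\gamma=1/200,\qquad\alpha=48^2.$$

Let $\zeta\in[1/n,1/64]$, so that $n\ge64$, and put $\varpi=n^2e^{-n\zeta/256}$.

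If $w$ is uniform in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $\Pr(w^Ty>s\|y\|)\le e^{-ns^2/2}$ for $s>0$. In particular,

$$\Pr\big(w^Ty>\|y\|/32\big)\le\varpi\quad\text{for every fixed }y.\tag{8}$$

Lemma 5.1 gives a covering of the sphere by caps that cover almost nothing once they are slightly shrunk.

**Lemma 5.1.** *There is a finite set $U$ of unit vectors such that $\max_{u\in U}u^Ty\ge\vartheta\|y\|$ for all $y$. Moreover, for a uniformly distributed orthogonal matrix $O$ and every fixed $y$,*

$$\Pr\Big(\max_{u\in U}(Ou)^Ty>(\vartheta+\zeta)\|y\|\Big)\le\varpi .$$

*Proof.* Let $\mu(a)$ be the probability that a uniform unit vector has first coordinate at least $a$. That coordinate has density proportional to $(1-s^2)^{(n-3)/2}$. The logarithmic derivative of the density is at most $-(n-3)\vartheta$ for $s\ge\vartheta$. Hence, with $a=\vartheta+\zeta/2$,

$$\mu(\vartheta+\zeta)\le e^{-(n-3)\vartheta\zeta/2}\mu(a)\le e^{-n\zeta/256}\mu(a).$$

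Take a $(\zeta/2)$-net with at most $(5/\zeta)^n$ points. Draw $\lceil n\ln(6/\zeta)/\mu(a)\rceil$ independent uniform unit vectors. A given point of the net has inner product smaller than $a$ with all of them with probability at most $(\zeta/6)^n$. So there is an outcome $U$ for which this happens at no point of the net. This $U$ has the first property.

The probability in the statement is at most

$$|U|\,\mu(\vartheta+\zeta)\le(n\ln(6n)+1)e^{-n\zeta/256}\le\varpi.\qquad\square$$

Fix a $C^\infty$ function $\chi(y)=\chi_0(\|y\|^2)$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/8$ and to $0$ for $\|y\|\ge1/4$. Its $j$-th derivatives along unit vectors are bounded by constants $C_j$ that do not depend on $n$, with $C_0=1$. Fix an integer $\ell_0$ such that

$$\ell_0\ge864\alpha^2,\qquad C_1/\ell_0\le\gamma,\qquad C_2/\ell_0^2\le1 .$$

Let $\ell\ge\ell_0$ and $K\ge1$ be integers.

**The chain.** For $k=1,\dots,K$, draw $\omega_k=(w_k,O_k,\pi_k)$, with all components independent. Here $w_k$ is uniform in $\{\pm n^{-1/2}\}^n$, $O_k$ is a uniform orthogonal matrix, and $\pi_k$ is uniform in $\{\pm1\}^n$. Let $\nu(k)$ be the largest $j$ such that $(2\alpha)^j$ divides $k$. Starting from $c_0=0$ and $h_0=0$, define

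$$d_k=\ell\alpha^{\nu(k)},\qquad c_k=c_{k-1}+d_kw_k,\qquad h_k=h_{k-1}-d_k,\qquad R_k=d_k/6 .$$

At most $K/(2\alpha)^j$ indices have $\nu(k)=j$. Hence

$$h_K\ge-2K\ell.\tag{9}$$

**The paraboloids.** The paraboloid with center $z$ and height $\beta$ is $P(y)=\|y-z\|^2+\beta$. Let $\Xi$ be a finite $\zeta$-net of the unit sphere, and let $\Gamma=(\gamma/\sqrt n)\mathbb Z^n$. We use four finite families, and assign each paraboloid a *generation* $k$.

| Type | Generation | Center | Height | Parameters |
|---|---|---|---|---|
| Ring | $0\le k\le K$ | $c_k+\vartheta\xi$ | $h_k-\vartheta^2$ | $\xi\in\Xi$ |
| Basin | $0\le k\le K$ | $c_k+\xi$ | $h_k+\frac14+\frac18\Vert\xi\Vert$ | $\xi\in\Gamma\cap B(0,R_k)$ |
| Passage | $1\le k\le K$ | $c_{k-1}+(1+\frac s8)O_ku+sw_k$ | $h_{k-1}+3\zeta-1-\frac s{16}$ | $u\in U$, $s\in[0,d_k]\cap\frac1{32}\mathbb Z$ |
| Guard | $0$ | $\pm2Ze_l$ | $Z^2$ | $1\le l\le n$ |

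Here $Z\ge1$ is a deterministic bound for $\|z\|_1$ and $\big|\|z\|^2+\beta\big|$ over all paraboloids of generations $k\ge1$ and all outcomes. We set $R_0=3Z\sqrt n$. Generations $k\ge1$ do not involve $Z$ or $R_0$, so the definition is not circular.

A ring paraboloid equals $h_k+\|y-c_k\|^2-2\vartheta\xi^T(y-c_k)$. Therefore, with $t=\|y-c_k\|$, the rings of generation $k$ satisfy

$$h_k+t^2-2\vartheta t\ \le\ \min_{\text{rings}}P(y)\ \le\ h_k+t^2-2\vartheta(1-\zeta)t.\tag{10}$$

Rounding each coordinate towards zero sends a vector to a point of $\Gamma$ within distance $\gamma$, without increasing its norm. Therefore the basins of generation $k$ satisfy

$$\min_{\text{basins}}P(y)\le h_k+\tfrac14+\gamma^2+\tfrac t8\qquad\text{if }t\le R_k.\tag{11}$$

**The functions.** Let $r=2n+2$ and define

$$G(y)=4\zeta\sum_{k=1}^K\chi\Big(\frac{y-c_{k-1}}\ell\Big)\pi_k,\qquad F(y)=\big(1,\ y,\ \|y\|^2,\ G(y)\big).$$

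Each ring, basin and guard is paired with each of the $2n$ *keys* $g=\pm e_l$. Each passage of generation $k$ is paired with the single key $g=-2\pi_k/n$. A pair $(P,g)$ gives the vector and the function

$$a_i=(\|z\|^2+\beta,\,-2z,\,1,\,g),\qquad f_i(y)=P(y)+g^TG(y).$$

The list is ordered by increasing generation. Within a generation, it follows a fixed order of types, parameters and keys.

Let $\mathcal E$ be the event that, for all $0\le l<k\le K$,

$$\frac\ell2<\|c_k-c_l\|\le2\Big(\sum_{l<i\le k}d_i^2\Big)^{1/2}\qquad\text{and}\qquad\min_{u\in U}(O_ku)^Tw_k\ge-\frac1{32}.\tag{12}$$

We will use the following implication, in which $t=\|y-c_{k-1}\|$:

$$w_k^T(y-c_{k-1})\le\frac t{32}\quad\Longrightarrow\quad\|y-c_k\|^2\ge t^2+d_k^2-\frac{td_k}{16}\ge\frac{31}{32}(t^2+d_k^2)>\frac{\ell^2}4.\tag{13}$$

**Lemma 5.2.** *The event $\mathcal E$ has probability at least $1-3K^2\varpi$. On $\mathcal E$, for every $q\ge2$, Assumption A1 holds with $x_0=0$ and with the constants $3$, $8\zeta C_{q+1}\ell^{-(q+1)}$ and $3K\ell$ in place of $H$, $L$ and $D$. Moreover, on $\mathcal E$ every key satisfies $|g^TG|\le8\zeta$ and $\|\nabla(g^TG)\|\le\gamma$.*

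*Proof.* Fix $l<k$. By (8) and (13) with $y=c_l$, the first inequality of (12) fails with probability at most $\varpi$. The same holds for the last inequality, by Lemma 5.1 with $y=-w_k$.

Let $S=\sum_{l<i\le k}d_i^2$. The coordinates $X$ of $c_k-c_l$ are independent and satisfy $\mathbb Ee^{sX}\le e^{s^2S/(2n)}$. If $Y$ is an independent standard normal variable, then

$$\mathbb Ee^{nX^2/(4S)}=\mathbb Ee^{\sqrt{n/(2S)}\,XY}\le\mathbb Ee^{Y^2/4}=\sqrt2 .$$

By Markov's inequality, $\Pr(\|c_k-c_l\|^2>4S)\le2^{n/2}e^{-n}\le\varpi$. There are at most $K^2$ pairs $(l,k)$, which proves the first assertion.

On $\mathcal E$, the terms of $G$ have disjoint supports. Every key satisfies $|g^T\pi_k|\le2$ for all $k$. So the $j$-th derivatives of $g^TG$ along unit vectors are bounded by $8\zeta C_j\ell^{-j}$. Since $P$ is quadratic with Hessian $2I$, this gives all the stated bounds except the gap.

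Finally, $f_{min}(0)\le0$ by (10) and a choice of the sign of the key. All heights are at least $h_K-\vartheta^2$, so $f_{min}\ge h_K-1\ge-3K\ell$ by (9). □

### 5.2 Critical points and selections

In Lemma 5.3 we locate the approximate critical points.

**Lemma 5.3.** *Suppose that $\mathcal E$ holds. If $i\in I_{min}(y)$ and $y$ is within distance $\gamma$ of the center of the paraboloid of $f_i$, then $\|y-c_K\|\le1$. In particular, all $\gamma$-weakly critical points lie in $B(c_K,1)$.*

*Proof.* The first conclusion is clear if the paraboloid is a ring of generation $K$. In every other case we exhibit a function with a smaller value at $y$, contradicting $i\in I_{min}(y)$. The value of a paraboloid is at least its height. In cases 1–3 we keep the same key, so it suffices to compare paraboloids.

1. *A guard.* Here $\|y\|\le3Z\le R_0$. By (11), a basin of generation $0$ has value at most $\frac14+\gamma^2+\frac{3Z}8<Z^2$.

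2. *A basin of generation $k$, with parameter $\xi$.* If $\|\xi\|\le\frac14$, then (10) gives a ring with value at most $h_k+(\frac14+\gamma)^2<h_k+\frac14$. Otherwise, move $\xi$ a distance $\frac1{16}$ towards the origin and round towards zero. The new basin has a height lower by at least $\frac1{128}$. The squared distance from $y$ to its center is at most $(\frac1{16}+2\gamma)^2<\frac1{128}$.

3. *A passage of generation $k$, with $s<d_k$.* Replace $s$ by $s+\frac1{32}$. The height decreases by $\frac1{512}$. The squared distance from $y$ to the new center is at most $(\frac9{256}+\gamma)^2<\frac1{512}$.

4. *A passage of generation $k$, with $s=d_k$.* Its height is at least $h_k-1+\frac{15}{16}d_k$. Since $\|y-c_k\|\le2+d_k/8\le R_k$, inequality (11) gives a basin with value at most $h_k+1+d_k/48$. The difference exceeds $1$, while each key term is at most $8\zeta\le\frac18$ in absolute value.

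5. *A ring of generation $k<K$.* Here $t=\|y-c_k\|\le1$, so $G(y)=4\zeta\pi_{k+1}$. By (10),
$$f_i(y)\ge h_k+t^2-2\vartheta t-4\zeta .$$
By Lemma 5.1, some $u\in U$ satisfies $(O_{k+1}u)^T(y-c_k)\ge\vartheta t$. Take the passage of generation $k+1$ with this $u$ and $s=0$. Its key term is $-8\zeta$, so the corresponding function has value at most $h_k+t^2-2\vartheta t-5\zeta$.

For the last assertion, let $z$ be the center associated with $f_i$. We have $\nabla f_i(y)=2(y-z)+\nabla(g^TG)(y)$. By Lemma 5.2, $\|\nabla f_i(y)\|\le\gamma$ implies $\|y-z\|\le\gamma$. □

To compare successive generations, define

$$\phi(t)=t^2-2\vartheta t+\zeta\quad\text{for }0\le t\le1,\qquad\qquad\phi(t)=t^2/2\quad\text{for }t>1 .$$

**Lemma 5.4.** *Suppose that $\mathcal E$ holds, $0\le k\le K$ and $\|y\|\le R_0$. Then some ring or basin of generation at most $k$ satisfies $P(y)\le h_k+\phi(\|y-c_k\|)$.*

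*Proof.* Let $t=\|y-c_k\|$. If $t\le1$, use (10). If $1<t\le\ell/6$, then $t\le R_k$, and (11) gives the result.

Assume that $t>\ell/6$. Let $j\ge1$ be the smallest integer with $12t\le\ell\alpha^j$, so that $\ell\alpha^j<12\alpha t$. Let $l\ge0$ be the largest multiple of $(2\alpha)^j$ that does not exceed $k$. Every $i$ with $l<i\le k$ has $\nu(i)<j$, and at most $(2\alpha)^{j-s}$ of these indices have $\nu(i)=s$. Thus

$$h_l-h_k=\sum_{l<i\le k}d_i\le\ell\alpha^j\sum_{s=0}^{j-1}2^{j-s}\le2\ell(2\alpha)^j$$

and

$$\sum_{l<i\le k}d_i^2\le\ell^2\alpha^{2j}\sum_{s=0}^{j-1}\Big(\frac2\alpha\Big)^{j-s}\le\frac{4\ell^2\alpha^{2j}}\alpha .$$

By (12), $\|c_k-c_l\|\le\ell\alpha^j/12$, and so $\|y-c_l\|\le\ell\alpha^j/6$. If $l\ge1$, this is at most $R_l$. If $l=0$, then $\|y-c_l\|\le R_0$ by hypothesis. By (11), a basin of generation $l$ satisfies

$$P(y)-h_k\le3\ell(2\alpha)^j\le3\ell\alpha^{2j}\le\frac{432\alpha^2t^2}\ell\le\frac{t^2}2.\qquad\square$$

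We say that a point $y$ *misses* generation $k\ge1$ if, with $\bar y=y-c_{k-1}$,

$$w_k^T\bar y\le\|\bar y\|/32\qquad\text{and}\qquad\max_{u\in U}(O_ku)^T\bar y\le(\vartheta+\zeta)\|\bar y\|.\tag{14}$$

Split a vector $v\in\mathbb R^r$ as $(v_0,v_1,v_2,v_3)$, according to the four blocks of $F$. We say that $v$ *misses* generation $k$ if $2\pi_k^Tv_3/n\le\|v_3\|_\infty$ and, in case $v_0>0$, the point $v_1/v_0$ misses generation $k$.

Consider a point or a vector that is determined by $\omega_1,\dots,\omega_{k-1}$. By (8) and Lemma 5.1, it misses generation $k$ with conditional probability at least $1-3\varpi$. For the condition on $v_3$, apply (8) to $\pi_k/\sqrt n$ and use $\|v_3\|\le\sqrt n\|v_3\|_\infty$.

**Lemma 5.5.** *If $\mathcal E$ holds and $v$ misses generation $k$, then the selection at $v$ does not return a vector of generation $k$.*

*Proof.* By the order of the list, it suffices to find an earlier vector whose inner product with $v$ is at most that of every vector of generation $k$. We have

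$$a_i^Tv=\big[v_0(\|z\|^2+\beta)-2z^Tv_1\big]+v_2+g^Tv_3 .$$

Every key of generation $k$ satisfies $g^Tv_3\ge-\|v_3\|_\infty$. Every ring, basin and guard has a key that attains this value. So it suffices to compare the terms in brackets, using an earlier ring, basin or guard.

In generation $k$ the bracket is at least $-Z|v_0|-2Z\|v_1\|_\infty$. For the best guard it equals $5Z^2v_0-4Z\|v_1\|_\infty$. This settles the cases $v_0\le0$ and $\|v_1\|_\infty\ge3Zv_0>0$.

In the remaining case, $y=v_1/v_0$ satisfies $\|y\|\le R_0$, and the bracket equals $v_0(P(y)-\|y\|^2)$. Let $\bar y=y-c_{k-1}$ and $t=\|\bar y\|$. By Lemma 5.4, it suffices to prove that every paraboloid of generation $k$ satisfies

$$P(y)\ge h_{k-1}+\phi(t).\tag{15}$$

A ring or basin of generation $k$ has its center in $B(c_k,d_k/6)$ and height at least $h_{k-1}-d_k-1$. Since $(\sqrt{31/32}-\frac16)^2\ge\frac12$, implication (13) gives

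$$P(y)-h_{k-1}\ge\tfrac12(t^2+d_k^2)-d_k-1\ge\tfrac12t^2+2\ge\phi(t).$$

For a passage, write $u'=O_ku$. Using (12), (14) and $\vartheta+\zeta\le\frac1{32}$, we obtain

$$\begin{aligned}P(y)-h_{k-1}&=t^2-2\big(1+\tfrac s8\big)u'^T\bar y-2s\,w_k^T\bar y+\big(1+\tfrac s8\big)^2+s^2+2s\big(1+\tfrac s8\big)u'^Tw_k+3\zeta-1-\tfrac s{16}\\&\ge t^2-2(\vartheta+\zeta)t+3\zeta+s\big(\tfrac18-\tfrac{9t}{128}\big)+s^2\\&\ge t^2-2(\vartheta+\zeta)t+3\zeta+\tfrac s8(1-t)+s^2 .\end{aligned}$$

If $t\le1$, this is at least $t^2-2\vartheta t+\zeta$. If $t>1$, it is at least $t^2-t^2/16-t^2/256\ge t^2/2$. This proves (15). □

In Lemma 5.6 we show that, with high probability, each evaluation reveals at most one generation.

**Lemma 5.6.** *Let $N\ge K$. Consider an algorithm that makes at most $K-1$ evaluations and at most $N$ selections on the random problem above. With probability at least $1-9N^2\varpi$, the event $\mathcal E$ holds and the returned point lies outside $B(c_K,1)$.*

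*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. We may also assume that it respects its budgets whatever answers it receives.

Define a simulated run as follows. The $j$-th evaluation is answered with $G$ replaced by the sum of its first $j$ terms. A selection made after exactly $j$ evaluations is answered using only generations $0,\dots,j$. Regard the returned point as a last call, so that there are at most $N+K$ calls. Let $J_i\le K-1$ be the number of evaluations made before call $i$.

Fix $i$ and $k$. The answers given before the $k$-th evaluation depend only on $\omega_1,\dots,\omega_{k-1}$. Hence these variables determine whether call $i$ exists with $J_i<k$ and, in that case, its argument. So the probability that $J_i<k$ and call $i$ does not miss generation $k$ is at most $3\varpi$.

By Lemma 5.2, with probability at least

$$1-3K^2\varpi-3K(N+K)\varpi\ge1-9N^2\varpi,$$

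the event $\mathcal E$ holds and every call $i$ misses all generations $k>J_i$. Assume that this happens.

By Lemma 5.5, each simulated selection has the true answer. By (13), the point of the $j$-th evaluation is at distance greater than $\ell/2$ from $c_k$ for all $k\ge j$. The omitted terms of $G$ vanish near that point, so this evaluation also has the true answer. By induction on the calls, the true run coincides with the simulated one.

The returned point misses generation $K$. By (13), it lies outside $B(c_K,1)$. □

### 5.3 Sharpness of the complexity bounds

We now rescale the problems of Section 5.1.

**Theorem 5.1.** *For each $q\ge2$ there is $\theta_q>0$ with the following property. Let $H,L,D,\epsilon>0$, and let the integers $n$ and $N$ satisfy*

$$N\ge\max\{2,\ n,\ DH/\epsilon^2\},\qquad n\ge2^{17}\ln N.$$

*Consider any algorithm that makes at most $N$ selections and at most $\theta_qE_\epsilon(n/\ln N)-1$ evaluations. Then there is a problem (1) with $r=2n+2$, satisfying Assumption A1, on which the algorithm returns an $\epsilon$-weakly critical point with probability at most $1/N$.*

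*Proof.* Take $\zeta=2048(\ln N)/n$, which belongs to $[1/n,1/64]$. Then $\varpi=n^2N^{-8}\le N^{-6}$, and so $9N^2\varpi\le1/N$.

Let $\lambda=600\epsilon/H$ and $V=200\epsilon\lambda$. Keep the list of Section 5.1, and replace $F$ by $x\mapsto VF(x/\lambda)$. A call to the scaled problem is equivalent to one call to the original problem. Since $\gamma V/\lambda=\epsilon$, a point $x$ is $\epsilon$-weakly critical for the scaled problem exactly when $x/\lambda$ is $\gamma$-weakly critical for the original one.

Let $\ell$ be the smallest integer such that

$$\ell\ge\ell_0\qquad\text{and}\qquad(\lambda\ell)^{q+1}\ge8\zeta C_{q+1}V/L,$$

and let $K=\lfloor D/(3V\ell)\rfloor$. For a constant $C'_q$ that depends only on $q$,

$$\lambda\ell\le C'_q\max\left\{\frac\epsilon H,\ \Big(\frac{\epsilon^2\ln N}{nHL}\Big)^{\frac1{q+1}}\right\}.$$

Thus $D/(3V\ell)\ge\theta_qE_\epsilon(n/\ln N)$ with $\theta_q=1/(600C'_q)$. The number of evaluations is a nonnegative integer, so it is at most $K-1$, and $K\ge1$. Also $K\le DH/\epsilon^2\le N$.

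By Lemma 5.2, on $\mathcal E$ the scaled problem satisfies Assumption A1, because

$$\frac{3V}{\lambda^2}=H,\qquad\frac{8\zeta C_{q+1}V}{(\lambda\ell)^{q+1}}\le L,\qquad3K\ell V\le D .$$

By Lemmas 5.3 and 5.6, with probability at least $1-1/N$ the event $\mathcal E$ holds and the algorithm fails. By Fubini's theorem, there is an outcome in $\mathcal E$ on which the algorithm fails with probability at least $1-1/N$. □

Theorems 3.1 and 5.1 together determine the complexity.

**Theorem 5.2.** *Let $q\ge2$, and suppose that*

$$\big[8192\,n^2(1+DH/\epsilon^2)\big]^2\le N\le e^{n/2^{17}}.$$

*Consider the algorithms that make at most $N$ selections and return an $(\epsilon,0)$-strongly critical point, with probability at least $1/2$, on every problem (1) in $\mathbb R^n$ that satisfies Assumption A1. Let $\mathcal C$ be the smallest evaluation budget of such an algorithm. Then*

$$\theta_q\,E_\epsilon\Big(\frac n{\ln N}\Big)-1\ \le\ \mathcal C\ \le\ 2900\,E_\epsilon\Big(\frac n{\ln N}\Big)+1 .$$

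*The same bounds hold for $\epsilon$-weakly critical points. The deterministic Algorithm* **U3** *achieves the upper bound.*

*Proof.* The lower bound follows from Theorem 5.1, since an $(\epsilon,0)$-strongly critical point is $\epsilon$-weakly critical.

For the upper bound, take $b=\lfloor\frac12\log_3N\rfloor\le n$. Since $3^b\le\sqrt N$ and $\kappa\le n$, Algorithm **U3** makes at most $N$ selections. Since $\ln N\ge18$, we have $b\ge(\ln N)/3$, and hence $\kappa\le4n/\ln N$. Therefore $E_\epsilon(\kappa)\le2E_\epsilon(n/\ln N)$, and Theorem 3.1 applies. □

**Corollary 5.1.** *Fix $q\ge2$ and $H,L,D>0$. Suppose that an algorithm finds an $\epsilon$-weakly critical point, with probability at least $1/2$, for every $\epsilon\in(0,1)$ and every problem satisfying Assumption A1. If it makes $\mathrm{poly}(n,r,1/\epsilon)$ selections and $\mathrm{poly}(n,r)\,\epsilon^{-s}$ evaluations, then $s\ge(q+3)/(q+1)$.*

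*Proof.* Take $n=\lceil\ln^2(1/\epsilon)\rceil$, and let $N$ be a sufficiently large fixed power of $\lceil1/\epsilon\rceil$. For small $\epsilon$, Theorem 5.1 applies. Moreover, $E_\epsilon(n/\ln N)\ge E_\epsilon(1)$, which is of order $\epsilon^{-(q+3)/(q+1)}$, while $\mathrm{poly}(n,r)$ is polylogarithmic in $1/\epsilon$. □

When $\bar\Delta\ge\rho$, the algorithm in Theorem 5.2 controls all the functions within a window $\delta$ of order $\epsilon^2\ln N/(nH)$. In Theorem 5.3 we prove that this order cannot be increased, however many evaluations are allowed.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $q\ge2$, and suppose that*

$$N\ge\max\{2,n\},\qquad n\ge2^{17}\ln N,\qquad D\ge\frac{C\epsilon^2}H,\qquad\delta\ge\frac{C\epsilon^2\ln N}{nH}.$$

*For any algorithm that makes at most $N$ selections, there is a problem (1) with quadratic $F$, satisfying Assumption A1, on which the algorithm returns an $(\epsilon,\delta)$-strongly critical point with probability at most $1/N$.*

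*Proof.* Take $\zeta$, $\lambda$ and $V$ as in the proof of Theorem 5.1, with $K=1$ and $\ell=\ell_0$. Choose $C$ so that the hypotheses imply $D\ge3V\ell_0$ and $\delta\ge16\zeta V$.

Consider the scaled problem with the same list, but with $G$ replaced by $0$. It satisfies Assumption A1, by the argument of Lemma 5.2. Its map $F$ is not random, so evaluations can be answered without any call. We may therefore regard the algorithm as one that makes no evaluations. Selections do not depend on $G$. By Lemma 5.6, with probability at least $1-1/N$ the event $\mathcal E$ holds and the output $x$ satisfies $\|x/\lambda-c_1\|>1$.

Suppose that $\mathcal E$ holds and that $x$ is $(\epsilon,\delta)$-strongly critical. Let $y=x/\lambda$, and let $i$ be active at $y$ in the original problem of Section 5.1. Removing $G$ changes each function by at most $8\zeta$. So $i\in I_\delta(x)$ for the new problem, and its center $z$ satisfies $2\|y-z\|\le\gamma$. Lemma 5.3 gives $\|y-c_1\|\le1$. The result follows by Fubini's theorem, as in Theorem 5.1. □

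## 6 Final remarks

Under Assumption A1, approximate strongly critical points can be computed without enumerating the active functions and, for $q\ge2$, with fewer than order $\epsilon^{-2}$ evaluations. In the range of Theorem 5.2, they need no more evaluations than weakly critical points, up to constants. With polynomially many black-box selections, however, LOVO is strictly harder than smooth minimization: for $q=2$ the optimal exponents are $5/3$ and $3/2$, respectively. These are worst-case results, and no numerical experiments are reported.

The following questions are left open:

- Whether the special structure of $S_p$ allows a polynomial-time algorithm with a smaller evaluation exponent.
- Whether the bound of Theorem 3.1 can be attained without knowing $H$ and $L$.
- The trade-off between evaluations and selections when $N$ is outside the range of Theorem 5.2.
- The corresponding bounds for constrained LOVO problems.
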